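\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hn}[1]{\lVert #1\rVert_{\cH}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

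\title{Exact Statistical Efficiency of Denoising Score Matching\\
over Growing Approximation Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the statistical cost of denoising score matching over growing
linear approximation families. For every reversible forward diffusion with
discrete spectrum, every uniformly continuous density bounded above and below,
and every $D$-dimensional family of bounded leverage, the time-integrated
estimation error of the score is $(1+o(1))D/(2n)$. This is the
Kullback--Leibler cost of maximum likelihood, and it does not depend on the
diffusion, the family, or the data. We use this law to construct a diffusion
model, trained by linear solves and without tuning, that attains the exact
asymptotic minimax Kullback--Leibler risk, Pinsker's constant included. It does
so on every compact manifold and simultaneously for every positive Sobolev
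smoothness. In the opposite direction, on $\R^d$ the eigenfunctions of every
Langevin generator with a regular potential of growth $|x|^q$, $q>1$, have
variance at least $\exp(cD^{1/d})$ along a subsequence, for all such densities
of finite H\"older smoothness. The contrast recently found between Fourier and
Hermite families is therefore part of a general contrast between compact and
Euclidean state spaces.
\end{abstract}

\section{Introduction and Background}

Suppose that we observe $n$ independent samples from a distribution $\rho_0$ on
a $d$-dimensional Riemannian manifold $\cM$. A score-based generative model
\cite{Song21} adds noise to $\rho_0$ through a diffusion with generator
\[
    \LL f=\Delta f-\nabla U\cdot\nabla f,
\]
estimates the scores $s_t$ of the marginals $\rho_t$, and runs the diffusion
backward with the estimated scores. We consider models in which the score at
each time is fitted by the gradient of a function in a $D$-dimensional space
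$\cU$. The denoising loss is averaged exactly over the noise, a procedure that
Shen et~al.\ \cite{Shen} call operator-informed score matching (OISM). Each fit
is then the solution of a linear system. The Kullback--Leibler (KL) error of the
generated law is controlled by the time-integrated score error, which consists
of a squared bias $\cB$ and an estimation error. To first order, the latter is
$\cV/n$ for an integrated variance $\cV$.

Miyatake \cite{Miy26} showed that the variance depends strongly on the triple
$(\cM,\LL,\cU)$, even when $\cU$ is spanned by eigenfunctions of $\LL$. For
Fourier modes under heat flow on the torus, $\cV=O(D)$, and a suitable cutoff
gives the minimax rate. For Hermite polynomials under Ornstein--Uhlenbeck (OU)
flow on $\R$, the variance at small times grows exponentially along a
subsequence of degrees. Both proofs use explicit formulas for products of
eigenfunctions. That paper asks for general conditions that separate the two
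behaviors, and for minimax guarantees on other state spaces.

Behind these questions is a comparison with maximum likelihood. In a regular
model with $D$ parameters, maximum likelihood pays $D/(2n)$ in KL divergence
\cite{Aka73}, and growing exponential families attain optimal nonparametric
rates \cite{BS91}. Score matching avoids the normalizing constant, but OISM fits
$D$ free coefficients at each of a continuum of times, in a family that contains
none of the true scores. We ask how much efficiency this costs. The answer is
that a large class of triples loses none.

\subsection*{Main results}

Let $\nu$ be the invariant law. Densities are taken with respect to $\nu$ and
are bounded above and below. A family has \emph{bounded leverage} if
$\sup_x\sum_{j\le D}|\nabla u_j(x)|^2=O(D)$ for a basis whose gradients are
orthonormal in $L^2(\nu)$.

\medskip
\noindent\textbf{Informal Theorem 1 (The one-half law).}
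For every generator with discrete spectrum, every uniformly continuous density,
and every family of bounded leverage, if $D\to\infty$ and $D\le n/\log^2n$, then
\[
    \E\int_0^T\norm{\widehat s_t-s_t}_{L^2(\rho_t)}^2\dd t
    =\cB+(1+o(1))\frac{D}{2n}.
\]

\noindent\textbf{Informal Theorem 2 (Exact adaptive minimaxity).}
On every compact manifold, an explicit data-driven combination of eigenfunction
OISM fits generates a density $\widehat p_n$ such that
\[
    \sup_{p\in\mathcal P_\beta(L)}\E\,\KL(p\|\widehat p_n)
    =(1+o(1))\inf_{\widetilde p}\sup_{p\in\mathcal P_\beta(L)}
      \E\,\KL(p\|\widetilde p)
\]
for all $\beta,L>0$ at once. Here $\mathcal P_\beta(L)$ is a class of densities
whose square roots lie in a Sobolev ball of smoothness $\beta$ and radius $L$,
and the infimum is over all estimators.

\medskip
\noindent\textbf{Informal Theorem 3 (Instability on Euclidean space).}
Let $U$ be a regular potential on $\R^d$ growing like $|x|^q$, $q>1$, and let
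$\cU$ be spanned by the first $D$ nonconstant eigenfunctions. For every H\"older
density that is not infinitely differentiable, $\cV\ge\exp(cD^{1/d})$ for
infinitely many $D$.

\paragraph{The one-half law: remarks and related work.}
Koehler, Heckett, and Risteski \cite{KHR23} showed that score matching without
noise can be much less efficient than maximum likelihood, and L\"utke
Schwienhorst, Klein, and Lederer \cite{LSKL26} showed that denoising helps for a
Gaussian mixture. The closest efficiency result is that of Chewi et~al.\
\cite{CKMM25}: in a well-specified parametric model $\{p_\theta\}$ of fixed
dimension, matching the exact noised scores of $p_\theta$ gives an
asymptotically efficient estimator of $\theta$. Our setting is nonparametric,
and the fits at different times are not linked. Precise asymptotics are also
known for Gaussian data \cite{HTMP25} and for solvable high-dimensional models;
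see \cite{LCPSM26} and its references. The leverage condition is familiar from
least-squares regression \cite{CDL13}, where it controls the empirical Gram
matrix. Here it also controls the variance caused by misspecification.

\paragraph{Exact minimaxity: remarks and related work.}
Optimal or nearly optimal rates for diffusion models were obtained by Oko,
Akiyama, and Suzuki \cite{OAS23}, Zhang et~al.\ \cite{ZYLL24}, Dou et~al.\
\cite{DKXZ24}, Bonis, Pham Ngoc, and Tran \cite{BPT26}, and Miyatake
\cite{Miy26}, among others. These results leave a constant or logarithmic factor
between the diffusion model and the best estimator. To our knowledge, no model
trained by denoising score matching was known to close this gap in a
nonparametric problem.

Exact minimax theory began with Pinsker \cite{Pin80}. Efromovich \cite{Efr85}
obtained adaptive density estimators, and Nussbaum \cite{Nus96} obtained exact
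constants for root densities from his Gaussian equivalence theorem. We borrow
the penalized blockwise Stein rule of Cavalier and Tsybakov \cite{CT01}, and our
lower bound follows the classical van Trees argument \cite{GL95}. The new work
is to show that the bias and variance of score matching have the same leading
terms as in the Gaussian sequence model. Two features deserve mention.
\begin{itemize}
\item \textbf{Nothing is tuned.} The one-half law gives the noise level of the
training loss without knowledge of the data law. The estimator uses no
smoothness index, density bound, validation sample, or early stopping.
\item \textbf{Every smoothness is covered.} In particular we allow
$\beta\le d/2$. Already for $d=1$, equivalence with Gaussian white noise fails
at smoothness $1/2$ \cite{BZ98}.
\end{itemize}

\paragraph{Instability: remarks and related work.}
For one-dimensional OU flow, Miyatake \cite{Miy26} treats every non-Gaussian law
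comparable to $\nu$, at a fixed small time. We keep his strategy of comparing
the variance with the approximation gained by raising the cutoff, and we replace
the Hermite product formula by a positivity argument. High eigenfunctions carry
almost all their energy on a set of exponentially small probability, and the
fitted score inherits this behavior. The argument applies to general potentials
and to non-product laws in every dimension.

Section~\ref{sec:setup} defines the estimator. Sections~\ref{sec:half},
\ref{sec:minimax}, and~\ref{sec:unstable} present the three results, and
Section~\ref{sec:discussion} discusses their limits. The appendices contain the
remaining proofs.

\section{Score matching along reversible diffusions}\label{sec:setup}

Throughout, $\cM$ is connected, complete, and without boundary, $U$ is smooth,
and $\nu=e^{-U}\mathrm{vol}$ is a probability measure. The diffusion $(X_t)$
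generated by $\LL$ is then nonexplosive and reversible, with semigroup $P_t$ and
form domain $H^1(\nu)$. We assume that $-\LL$ has eigenvalues
$0=\lambda_0<\lambda_1\le\lambda_2\le\cdots\to\infty$ and an orthonormal
eigenbasis $(\phi_k)$. The norm and inner product of $L^2(\nu)$ are written
$\norm\cdot$ and $\langle\cdot,\cdot\rangle$. The spectral theorem gives
\begin{equation}\label{eq:energy}
    \int_0^\tau\norm{\nabla P_th}^2\dd t
      =\tfrac12\bigl(\norm h^2-\norm{P_\tau h}^2\bigr),
    \qquad
    \int_\tau^\infty\norm{\LL P_tu}^2\dd t=\tfrac12\norm{\nabla P_\tau u}^2 .
\end{equation}
The data law is $\rho_0=p\,\nu$, where
\[
    0<m\le p\le M<\infty .
\]
We set $p_t=P_tp$, $\rho_t=p_t\nu$, and $s_t=\nabla\log p_t$. This relative score
differs from the usual one by the known field $\nabla U$. For a horizon
$T\in[1,\infty]$, let $\cH$ be the Hilbert space of time-dependent vector fields
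with norm
\[
    \hn F^2=\int_0^T\norm{F_t}_{L^2(\rho_t)}^2\dd t .
\]

\subsection{Operator-informed score matching}

Let $\cU\subset H^1(\nu)$ be a $D$-dimensional space of mean-zero functions.
Choose a basis $u_1,\dots,u_D$ whose gradients are orthonormal in $L^2(\nu)$, and
write $f_c=\sum_jc_ju_j$. Up to a term free of $c$, the denoising loss of
$\nabla f_c$ at a data point $x$, averaged over the noise, is
$\frac12c^\top\fa_t(x)c-\fb_t(x)^\top c$, where
\[
    \fa_t(x)_{jk}=P_t(\nabla u_j\cdot\nabla u_k)(x),
    \qquad \fb_t(x)_j=-\LL P_tu_j(x).
\]
Let $A_t,b_t$ be the expectations of $\fa_t,\fb_t$ under $\rho_0$, and let
$\widehat A_t,\widehat b_t$ be their sample averages. Then $A_t$ is the Gram
matrix of the $\nabla u_j$ in $L^2(\rho_t)$, so $mI\preceq A_t\preceq MI$. The
population and empirical fits are
\[
    c_t^\star=A_t^{-1}b_t,\quad s_t^\star=\nabla f_{c_t^\star},
    \qquad\qquad
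    \widehat c_t=(\widehat A_t+n^{-1}I)^{-1}\widehat b_t,\quad
    \widehat s_t=\nabla f_{\widehat c_t}.
\]
The term $n^{-1}I$ only keeps the estimator under control on exceptional
datasets. The field $s_t^\star$ is the $L^2(\rho_t)$-projection of $s_t$ onto
$\nabla\cU$. Hence, by \eqref{eq:energy},
\begin{equation}\label{eq:cstar}
    |c_t^\star|=\norm{s_t^\star}\le\frac{\norm{\nabla p_t}}m,
    \qquad \int_0^\infty|c_t^\star|^2\dd t\le\frac M{2m^2}.
\end{equation}
With $\psi_t=\fb_t-\fa_tc_t^\star$, define
\[
    B(t)=\norm{s_t-s_t^\star}_{L^2(\rho_t)}^2,\quad
    V(t)=\E_{\rho_0}|A_t^{-1/2}\psi_t|^2,\quad
    \cB=\int_0^TB(t)\dd t,\quad \cV=\int_0^TV(t)\dd t .
\]
In the two settings of \cite{Miy26}, $V(t)$ is the asymptotic variance denoted
there by $V_N^{\mathrm{OI}}(t)$ (for $N\ge2$ in the Hermite case).

\subsection{From score error to density error}

Given a field $F$, the reverse process starts from $\nu$ and has generator
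$\LL+2F_{T-r}\cdot\nabla$ at time $r\in[0,T]$. We call its terminal density the
density \emph{generated} by $F$. The next bound is the usual Girsanov comparison
\cite{CCL23,Miy26}; Appendix~\ref{app:A} checks it in our setting.

\begin{lemma}\label{lem:girsanov}
If $T<\infty$ and $\int_0^T\norm{F_t}_\infty^2\dd t<\infty$, then the density
$p^F$ generated by $F$ satisfies
\[
    \KL(p\|p^F)\le\hn{F-s}^2+Me^{-2\lambda_1T}.
\]
\end{lemma}

\section{Efficiency of families with bounded leverage}\label{sec:half}

\noindent\textbf{Assumptions.}\quad Fix $K\ge1$ and a bounded nondecreasing
function $\omega$ with $\omega(0+)=0$. In this section,
\begin{equation}\label{eq:assume}
    |p(x)-p(y)|\le\omega(\dist(x,y)),
    \qquad \sum_{j=1}^D|\nabla u_j|^2\le KD\quad\text{a.e.}
\end{equation}
The second condition does not depend on the orthonormal basis. The family need
not be invariant under $P_t$, and nothing is assumed about products of its
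elements.

\begin{theorem}[The one-half law]\label{thm:half}
Fix $\cM,\LL,m,M,\omega,K$. As $D\to\infty$, uniformly over $T\in[1,\infty]$ and
over densities and families satisfying \eqref{eq:assume},
\begin{equation}\label{eq:half}
    \cV=(1+o(1))\frac D2 .
\end{equation}
Uniformly also over $n$ with $D\le n/\log^2n$,
\begin{equation}\label{eq:half-finite}
    \E\hn{\widehat s-s}^2=\cB+(1+o(1))\frac D{2n}.
\end{equation}
For finite $T$, the expected KL loss of the generated density is at most the
right side of \eqref{eq:half-finite} plus $Me^{-2\lambda_1T}$.
\end{theorem}

\begin{remark}[Examples]
Eigenfunctions have bounded leverage on every compact manifold, for every $U$
(Appendix~\ref{app:facts}). Under OU flow on $\R$, take scores that are constant
on each of $D$ intervals of equal Gaussian mass. These families have $K=1$, and
their bias tends to zero. Thus the diffusion and the uniformly continuous data
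laws for which Hermite polynomials are exponentially unstable admit families
with variance $(1+o(1))D/2$.
\end{remark}

\subsection{Mechanism behind the constant}

We separate the linear and quadratic parts of the loss by setting
\[
    \cV^{\fb}=\int_0^T\E_{\rho_0}|A_t^{-1/2}\fb_t|^2\dd t,
    \qquad
    \cV^{\fa}=\int_0^T\E_{\rho_0}|A_t^{-1/2}\fa_tc_t^\star|^2\dd t .
\]
Because the spectrum is discrete, most directions in any large family have high
frequency. The semigroup dissipates their energy in a time too short for the
diffusion to notice that $p$ is not constant. By \eqref{eq:energy}, each such
direction contributes $1/2$ to $\cV^{\fb}$. The term $\cV^{\fa}$ contains the
products of features, and bounded leverage makes it $o(D)$.

To make this precise, for $0<\tau\le1$ put
\[
    \omega_\tau(x)=\E_x\sup_{t\le\tau}\omega(\dist(x,X_t)),
    \qquad \Omega(\tau)=\int\omega_\tau\dd\nu .
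\]
Then $|p_t-p|\le\omega_\tau$ for $t\le\tau$, and $\Omega(\tau)\to0$ as
$\tau\to0$ by bounded convergence. In the next two lemmas, $C$ depends only on
$m,M,K$.

\begin{lemma}[Linear term]\label{lem:linear}
For $0<\tau\le1$ and $\ell>0$,
\[
    \Bigl|\cV^{\fb}-\frac D2\Bigr|\le C\Bigl\{D\Omega(\tau)
      +\sum_{k=1}^De^{-2\lambda_k\tau}+D\,\omega(M/\ell)
      +\ell\Bigl(D\sum_{k=1}^D\lambda_k^{-1}\Bigr)^{1/2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Apply Ky Fan's maximum principle to $P_{2\tau}$ and $(-\LL)^{-1}$, acting on
mean-zero functions with the norm $\norm{\nabla\cdot}$. This gives
\begin{equation}\label{eq:kyfan}
    \sum_j\norm{\nabla P_\tau u_j}^2\le\sum_{k=1}^De^{-2\lambda_k\tau},
    \qquad \sum_j\norm{u_j}^2\le\sum_{k=1}^D\lambda_k^{-1}.
\end{equation}
Let $G_t=\E_{\rho_0}\fb_t\fb_t^\top$ and $G=\int_0^\infty G_t\dd t$, so that
$\cV^{\fb}=\int_0^T\tr(A_t^{-1}G_t)\dd t$. By \eqref{eq:energy},
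$G\preceq\frac M2I$.

We first compare $\cV^{\fb}$ with $\tr(A_0^{-1}G)$. By \eqref{eq:energy} and
\eqref{eq:kyfan}, times $t>\tau$ contribute at most
$\frac M{2m}\sum_{k=1}^De^{-2\lambda_k\tau}$ to either quantity. Let $A_+$ and
$A_-$ be the Gram matrices of the $\nabla u_j$ for the weights $p+\omega_\tau$
and $\max(p-\omega_\tau,m)$. For $t\le\tau$, both $A_t^{-1}$ and $A_0^{-1}$ lie
between $A_+^{-1}$ and $A_-^{-1}$. Therefore
\[
    \int_0^\tau\bigl|\tr\bigl((A_t^{-1}-A_0^{-1})G_t\bigr)\bigr|\dd t
    \le\frac M2\tr(A_-^{-1}-A_+^{-1})
    \le\frac M{2m^2}\tr(A_+-A_-)\le\frac{MKD}{m^2}\Omega(\tau).
\]

Next let $p^\ell(x)=\inf_y\{p(y)+\ell\dist(x,y)\}$. This function is
$\ell$-Lipschitz, and $0\le p-p^\ell\le\omega(M/\ell)$. For $v\in\cU$ and $t>0$,
integration by parts gives
\[
    -\frac{\mathrm d}{\mathrm dt}\,\frac12\int|\nabla P_tv|^2p^\ell\dd\nu
    =\int(\LL P_tv)^2p^\ell\dd\nu
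      +\int(\LL P_tv)\,\nabla P_tv\cdot\nabla p^\ell\dd\nu .
\]
Integrate in time, bound the last term by Cauchy--Schwarz and \eqref{eq:energy},
and replace $p^\ell$ by $p$. The result is
\begin{equation}\label{eq:dissipate}
    \Bigl|\int_0^\infty\!\!\int(\LL P_tv)^2\dd\rho_0\dd t
      -\frac12\int|\nabla v|^2\dd\rho_0\Bigr|
    \le\omega(M/\ell)\norm{\nabla v}^2+\frac\ell2\norm{\nabla v}\norm v .
\end{equation}
Sum \eqref{eq:dissipate} over a basis $(v_j)$ of $\cU$ whose gradients are
orthonormal in $L^2(\rho_0)$. The two terms on the left sum to $\tr(A_0^{-1}G)$
and $D/2$. Since $A_0^{-1}\preceq m^{-1}I$, we have
$\sum_j\norm{\nabla v_j}^2\le D/m$ and
$\sum_j\norm{v_j}^2\le m^{-1}\sum_j\norm{u_j}^2$. Cauchy--Schwarz and
\eqref{eq:kyfan} complete the proof.
\end{proof}

\begin{lemma}[Product term]\label{lem:product}
Let $\Theta_k=\sum_{0\le i<k}\phi_i^2$. For $0<\tau\le1$, $k\ge1$, and $Q>0$,
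\[
    \cV^{\fa}\le C\Bigl\{D\Omega(\tau)+De^{-2\lambda_k\tau}+Q
      +D\int_{\{\Theta_k>Q\}}\Theta_k\dd\nu\Bigr\}.
\]
\end{lemma}

\begin{proof}
We have $\cV^{\fa}\le\frac Mm\int_0^\infty S_t\dd t$, where
$S_t=\sum_j\norm{P_t(\nabla u_j\cdot s_t^\star)}^2$. Since $P_t$ is a
contraction, $S_t\le KD\norm{s_t^\star}^2$. By \eqref{eq:energy} and
\eqref{eq:cstar},
\[
    \int_0^\tau S_t\dd t\le CD\bigl(\norm p^2-\norm{p_\tau}^2\bigr)
    \le CD\,\Omega(\tau).
\]
For $t\ge\tau$, expansion in eigenfunctions gives
\[
    S_t\le KDe^{-2\lambda_k\tau}\norm{s_t^\star}^2
      +\sum_{i<k}\sum_j\Bigl(\int\phi_i\,\nabla u_j\cdot s_t^\star\dd\nu\Bigr)^2 .
\]
Split each integral into two parts, at the cost of a factor two. On
$\{\Theta_k\le Q\}$, Bessel's inequality in $j$ bounds the double sum by
$Q\norm{s_t^\star}^2$. On the complement, Cauchy--Schwarz bounds it by
$KD\norm{s_t^\star}^2\int_{\{\Theta_k>Q\}}\Theta_k\dd\nu$. Now integrate in time
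and use \eqref{eq:cstar}.
\end{proof}

Choose $\tau$ small, then $\ell$ and $k$ large, then $Q$ large, and finally let
$D\to\infty$. The lemmas give $\cV^{\fb}/D\to1/2$ and $\cV^{\fa}/D\to0$
uniformly. Since $|\sqrt{\cV}-\sqrt{\cV^{\fb}}|\le\sqrt{\cV^{\fa}}$, this proves
\eqref{eq:half}. Appendix~\ref{app:A} proves the rest of Theorem~\ref{thm:half}.

\section{Exact minimax estimation on compact manifolds}\label{sec:minimax}

\noindent\textbf{Assumptions.}\quad In this section $\cM$ is compact and
$\cU_D=\operatorname{span}\{\phi_1,\dots,\phi_D\}$. Fix $0<m<1<M$ and a H\"older
exponent $\alpha\in(0,1)$, which may be arbitrarily small. Let $\mathcal C$ be
the set of densities with $p\ge m$ and $\norm p_{C^\alpha}\le M$, where the norm
is the supremum norm plus the H\"older seminorm. For $\beta>\alpha$ and $L>0$,
define
\[
    \mathcal P_\beta(L)=\Bigl\{p\in\mathcal C:\
      \sum_{k\ge1}\lambda_k^\beta\langle\sqrt p,\phi_k\rangle^2\le L^2\Bigr\}.
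\]
For $\beta=1$, the constraint says that the Fisher information relative to $\nu$
is at most $4L^2$. For $\beta>d/2$, a H\"older bound already follows from Sobolev
embedding. Let $c_{\cM}=(2\pi)^{-d}|\mathbb B^d|\operatorname{vol}(\cM)$ be the
Weyl constant, where $\mathbb B^d$ is the Euclidean unit ball.

\subsection{The estimator and its risk}

Set $T=\log^2n$, $\varepsilon=1/\log n$, and
\[
    D_1=\lceil e^{\sqrt{\log n}}\rceil,\qquad
    D_{j+1}=\lceil(1+\varepsilon)D_j\rceil,\qquad
    J=\max\{j:D_j\le n/D_1\}.
\]
Thus $J=O(\log^2n)$. Let $\widehat s^{(j)}$ be the OISM fit over $\cU_{D_j}$. For
$2\le j\le J$, put
\[
    y_j=\widehat s^{(j)}-\widehat s^{(j-1)},\qquad
    \sigma_j^2=\frac{D_j-D_{j-1}}{2n}.
\]
The number $\sigma_j^2$ is the noise level that the one-half law predicts for
$y_j$. The observed size of an increment is measured by the empirical version of
the norm of $\cH$,
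\[
    \norm F_n^2=\frac1n\sum_{i=1}^n\int_0^TP_t(|F_t|^2)(X_0^{(i)})\dd t,
\]
where $X_0^{(1)},\dots,X_0^{(n)}$ are the data. Our score estimator is
\begin{equation}\label{eq:stein}
    \widetilde s=\widehat s^{(1)}+\sum_{j=2}^J\widehat w_jy_j,
    \qquad
    \widehat w_j=\Bigl(1-\frac{(1+\varepsilon)\sigma_j^2}{\norm{y_j}_n^2}\Bigr)_+,
\end{equation}
and $\widehat p_n$ is the density that it generates. Neither depends on
$\alpha,\beta,L,m$, or $M$.

\begin{theorem}[Exact adaptive minimaxity]\label{thm:pinsker}
For $\beta>\alpha$ and $L>0$, let
\[
    r_n=2\Bigl(\frac{(2\beta+d)L^2}{d}\Bigr)^{\frac d{2\beta+d}}
      \Bigl(\frac{\beta c_{\cM}}{4(\beta+d)\,n}\Bigr)^{\frac{2\beta}{2\beta+d}} .
\]
As $n\to\infty$,
\[
    \sup_{p\in\mathcal P_\beta(L)}\E_p\KL(p\|\widehat p_n)
    \ \sim\ r_n\ \sim\
    \inf_{\widetilde p}\sup_{p\in\mathcal P_\beta(L)}\E_p\KL(p\|\widetilde p),
\]
where the infimum is over all density estimators. The minimax risk over
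$\mathcal P_\beta(L)$ for estimating $s$ under the loss $\hn\cdot^2$ is also
asymptotic to $r_n$, and $\widetilde s$ attains it.
\end{theorem}

In particular, the path-space bound of Lemma~\ref{lem:girsanov}, which can be
loose for general score errors \cite{GMRR26}, loses nothing here to leading
order in the worst case.

\subsection{Estimation and approximation error}

The upper bound has two ingredients. The first says that \eqref{eq:stein} does
as well as the best deterministic weights. Let $s^{\star(j)}$ and $\cB_j$ be the
population fit and the integrated squared bias for $\cU_{D_j}$, and put
$\theta_j=s^{\star(j)}-s^{\star(j-1)}$. Then $\hn{\theta_j}^2=\cB_{j-1}-\cB_j$.

\begin{proposition}[Oracle inequality]\label{prop:oracle}
Uniformly over $p\in\mathcal C$,
\[
    \E\hn{\widetilde s-s}^2\le(1+o(1))\Bigl\{\frac{D_1}n+\cB_J
      +\min_w\sum_{j=2}^J\bigl((1-w_j)^2\hn{\theta_j}^2+w_j^2\sigma_j^2\bigr)\Bigr\}.
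\]
\end{proposition}

The second identifies the leading term of the bias. Let $\cB(\mu)$ be the
integrated squared bias of $\operatorname{span}\{\phi_k:0<\lambda_k<\mu\}$.

\begin{proposition}[Sharp approximation bound]\label{prop:bias}
Fix $\gamma\in(0,1)$. As $\mu\to\infty$, uniformly over
$p\in\mathcal P_\beta(L)$ and horizons $T\le\mu$,
\[
    \cB(\mu)\le2\sum_{\lambda_k>\gamma\mu}\langle\sqrt p,\phi_k\rangle^2
      +o(\mu^{-\beta}).
\]
\end{proposition}

For densities whose ratio is close to one,
$\KL(p\|p')\approx2\norm{\sqrt p-\sqrt{p'}}^2$. The proposition therefore says
that truncating the score at all times costs no more than truncating $\sqrt p$
once. Together, the two propositions reduce the upper bound to Pinsker's problem
for the coefficients of $\sqrt p$, with noise variance $1/(4n)$.
Appendix~\ref{app:B} contains the proofs.

\section{Instability of eigenfunction families on Euclidean space}
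\label{sec:unstable}

\noindent\textbf{Assumptions.}\quad In this section $\cM=\R^d$ and
$\langle x\rangle=(1+|x|^2)^{1/2}$. For some $q>1$, the potential satisfies
\begin{equation}\label{eq:potential}
    x\cdot\nabla U(x)\ge c|x|^q-C,\qquad
    |\nabla^jU(x)|\le C_j\langle x\rangle^{q-j}\quad(j\ge1).
\end{equation}
This includes OU flow and, up to normalization, $U=\langle x\rangle^q$. The
spectrum is discrete. Write $\cV_D$ for the integrated variance of
$\operatorname{span}\{\phi_1,\dots,\phi_D\}$.

\begin{theorem}[Instability for general potentials]\label{thm:unstable}
Assume \eqref{eq:potential}, and let $p$ be uniformly H\"older continuous with
$m\le p\le M$. At least one of the following holds.
\begin{enumerate}
\item[(i)] $|\langle\log p,\phi_k\rangle|\le Ce^{-ck^{1/d}}$ for some $c,C>0$ and
all $k$. In this case $p$ is infinitely differentiable.
\item[(ii)] For some $c>0$, $\cV_D\ge\exp(cD^{1/d})$ for infinitely many $D$ with
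$\lambda_D<\lambda_{D+1}$.
\end{enumerate}
\end{theorem}

For OU flow, $D^{1/d}$ is of the order of the total polynomial degree. The proof,
in Appendix~\ref{app:C}, tests the normal equations against the fitted potential
itself. This shows that $V(t)$ controls the $L^2(\nu)$ norm of the nonnegative
function $P_t|s_t^\star|^2$. A nonnegative function with appreciable mass on a
rare set has a large $L^2$ norm, so it suffices to show that $|s_t^\star|^2$ has
such mass. The next lemma supplies it.

\begin{lemma}[Escape of energy]\label{lem:escape}
Let $R_\lambda=\lambda^{1/(2q-2)}$. For every $\delta>0$ there is
$\kappa\in(0,1)$ such that every eigenfunction $\phi$ with sufficiently large
eigenvalue $\lambda$ satisfies
\[
    \int_{|x|\le\kappa R_\lambda}|\nabla\phi|^2\dd\nu\le\delta\norm{\nabla\phi}^2 .
\]
\end{lemma}

\section{Discussion and open questions}\label{sec:discussion}

Among families of bounded leverage, the leading estimation error depends only on
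the dimension, so the forward process and the family should be chosen for their
approximation error. Eigenfunctions are an optimal choice on compact manifolds.
On Euclidean space they are unstable throughout the class \eqref{eq:potential},
and stronger confinement does not help.

Our results fix the dimension and the density bounds, and the remainders can
decay slowly. It remains open whether the one-half law holds uniformly in high
dimension or for densities that vanish. We have also not classified all
noncompact geometries, nor found an exactly minimax family for OU flow.
Theorem~\ref{thm:unstable} concerns the asymptotic variance of the score and is
not a lower bound on the error of the generated law. Finally, we treat the
reverse process in continuous time, and the number of steps needed to preserve
the exact constant is not addressed.

\begin{thebibliography}{99}\small
\bibitem{Aka73} H.~Akaike. Information theory and an extension of the maximum
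likelihood principle. In \emph{Second International Symposium on Information
Theory}, 1973.
\bibitem{BS91} A.~Barron and C.-H.~Sheu. Approximation of density functions by
sequences of exponential families. \emph{Ann. Statist.}, 19, 1991.
\bibitem{BPT26} T.~Bonis, T.~M.~Pham Ngoc, and V.~C.~Tran. Optimal score function
estimation via derivatives constraints. arXiv:2606.19084, 2026.
\bibitem{BZ98} L.~Brown and C.-H.~Zhang. Asymptotic nonequivalence of
nonparametric experiments when the smoothness index is $1/2$.
\emph{Ann. Statist.}, 26, 1998.
\bibitem{CT01} L.~Cavalier and A.~Tsybakov. Penalized blockwise Stein's method,
monotone oracles and sharp adaptive estimation. \emph{Math. Methods Statist.},
10, 2001.
\bibitem{CCL23} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~Zhang. Sampling
is as easy as learning the score: theory for diffusion models with minimal data
assumptions. In \emph{ICLR}, 2023.
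\bibitem{CKMM25} S.~Chewi, A.~Kalavasis, A.~Mehrotra, and O.~Montasser. DDPM
score matching and distribution learning. arXiv:2504.05161, 2025.
\bibitem{CDL13} A.~Cohen, M.~Davenport, and D.~Leviatan. On the stability and
accuracy of least squares approximations. \emph{Found. Comput. Math.}, 13, 2013.
\bibitem{DKXZ24} Z.~Dou, S.~Kotekal, Z.~Xu, and H.~Zhou. From optimal score
matching to optimal sampling. arXiv:2409.07032, 2024.
\bibitem{Efr85} S.~Efromovich. Nonparametric estimation of a density of unknown
smoothness. \emph{Theory Probab. Appl.}, 30, 1985.
\bibitem{GMRR26} G.~Giapitzakis, A.~Moitra, A.~Risteski, and D.~Rohatgi. Error
accumulation in reverse diffusion with an imperfect score: beyond path-space
analyses. arXiv:2611.23617, 2026.
\bibitem{GL95} R.~Gill and B.~Levit. Applications of the van Trees inequality: a
Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem{Hsu02} E.~Hsu. \emph{Stochastic Analysis on Manifolds}. AMS, 2002.
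\bibitem{HTMP25} S.~Hurault, M.~Terris, T.~Moreau, and G.~Peyr\'e. From score
matching to diffusion: a fine-grained error analysis in the Gaussian setting.
arXiv:2503.11615, 2025.
\bibitem{KR05} T.~Klein and E.~Rio. Concentration around the mean for maxima of
empirical processes. \emph{Ann. Probab.}, 33, 2005.
\bibitem{KHR23} F.~Koehler, A.~Heckett, and A.~Risteski. Statistical efficiency
of score matching: the view from isoperimetry. In \emph{ICLR}, 2023.
\bibitem{LCPSM26} H.~Latourelle-Vigeant, S.~Chewi, A.-A.~Pooladian, J.~Sous, and
T.~Misiakiewicz. Generalization, memorization, and overfitting for diffusion
models trained in the lazy high-dimensional regime. arXiv:2608.23938, 2026.
\bibitem{LSKL26} B.~L\"utke Schwienhorst, N.~Klein, and J.~Lederer.
Diffusion-based denoising beats vanilla score matching in parameter estimation:
a theoretical explanation. arXiv:2605.22950, 2026.
\bibitem{Miy26} B.~Miyatake. Approximation families and the statistical
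efficiency of denoising score matching. arXiv:2610.36205, 2026.
\bibitem{Nus96} M.~Nussbaum. Asymptotic equivalence of density estimation and
Gaussian white noise. \emph{Ann. Statist.}, 24, 1996.
\bibitem{OAS23} K.~Oko, S.~Akiyama, and T.~Suzuki. Diffusion models are minimax
optimal distribution estimators. In \emph{ICML}, 2023.
\bibitem{Pin80} M.~Pinsker. Optimal filtering of square-integrable signals in
Gaussian noise. \emph{Probl. Inf. Transm.}, 16, 1980.
\bibitem{Shen} Z.~Shen et~al. Operator-informed score matching for Markov
diffusion models. arXiv:2406.09084.
\bibitem{Song21} Y.~Song, J.~Sohl-Dickstein, D.~Kingma, A.~Kumar, S.~Ermon, and
B.~Poole. Score-based generative modeling through stochastic differential
equations. In \emph{ICLR}, 2021.
\bibitem{Tay11} M.~Taylor. \emph{Partial Differential Equations I--III}.
Springer, second edition, 2011.
\bibitem{Tro12} J.~Tropp. User-friendly tail bounds for sums of random matrices.
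\emph{Found. Comput. Math.}, 12, 2012.
\bibitem{ZYLL24} K.~Zhang, C.~Yin, F.~Liang, and J.~Liu. Minimax optimality of
score-based diffusion models: beyond the density lower bound assumptions.
In \emph{ICML}, 2024.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Supporting derivations}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:girsanov}]
Let $\mathbb W$ be the law of the stationary diffusion $(Y_r)_{r\le T}$, driven
by a Brownian motion $W$. For a field $F$, write
\[
    \mathcal E(F)=\exp\Bigl(\sqrt2\int_0^TF_{T-r}(Y_r)\cdot\mathrm dW_r
      -\int_0^T|F_{T-r}(Y_r)|^2\dd r\Bigr).
\]
Novikov's condition holds, so $\mathbb Q=\mathcal E(F)\mathbb W$ is the law of
the reverse process. It\^o's formula for the martingale
$p_{T-r}(Y_r)\in[m,M]$ gives $p(Y_T)=p_T(Y_0)\mathcal E(s)$. Under
$\Prob=p(Y_T)\mathbb W$, we have $Y_r\sim\rho_{T-r}$, and $W$ acquires the drift
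$\sqrt2s_{T-r}(Y_r)$. Hence
$\KL(\Prob\|\mathbb Q)=\KL(p_T\|1)+\hn{F-s}^2$. The lemma follows from data
processing and $\KL(p_T\|1)\le\norm{p_T-1}^2\le Me^{-2\lambda_1T}$.
\end{proof}

To linearize the estimator, let $\bar\psi_t=\widehat b_t-\widehat A_tc_t^\star$.
Let $\xi$, $\xi^{\fb}$, and $\xi^{\fa}$ be the gradient fields whose coefficient
vectors at time $t$ are
\[
    A_t^{-1}\bar\psi_t,\qquad A_t^{-1}(\widehat b_t-b_t),\qquad
    A_t^{-1}(\widehat A_t-A_t)c_t^\star .
\]
Then $\xi=\xi^{\fb}-\xi^{\fa}$, and
\begin{equation}\label{eq:moments}
    n\E\hn\xi^2=\cV,\qquad n\E\hn{\xi^{\fb}}^2=\cV^{\fb}-\hn{s^\star}^2,
    \qquad n\E\hn{\xi^{\fa}}^2\le\cV^{\fa}.
\end{equation}
The normal equations read
$(\widehat A_t+n^{-1}I)(\widehat c_t-c_t^\star)=\bar\psi_t-c_t^\star/n$. Thus,
for $1/n\le\delta\le m/4$,
\begin{equation}\label{eq:linearize}
    \norm{\widehat A_t-A_t}_{\mathrm{op}}\le\delta
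    \quad\Longrightarrow\quad
    |\widehat c_t-c_t^\star-A_t^{-1}\bar\psi_t|
      \le C\bigl(\delta|\bar\psi_t|+|c_t^\star|/n\bigr).
\end{equation}
Bounded leverage gives $0\preceq\fa_t\preceq KD\,I$ and
$\E_{\rho_0}\fa_t^2\preceq KDM\,I$. The matrix Bernstein inequality
\cite[Theorem~1.4]{Tro12} then gives, for $\delta\le1$,
\begin{equation}\label{eq:bernstein}
    \Prob\bigl(\norm{\widehat A_t-A_t}_{\mathrm{op}}>\delta\bigr)
    \le2D\exp(-cn\delta^2/D).
\end{equation}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:half}]
Take $\delta=(\log n)^{-1/4}$. Replacing one observation changes $\widehat A_t$
by at most $KD/n=o(\delta)$. So, even conditionally on any one observation, the
event in \eqref{eq:bernstein} has probability at most
$2n\exp(-c(\log n)^{3/2})\le n^{-10}$. On this event, the square of the left side
of the conclusion of \eqref{eq:linearize} is at most
\[
    Cn^2\Bigl(\frac1n\sum_i|\psi_t(X_0^{(i)})|^2+|c_t^\star|^2\Bigr).
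\]
Off this event we use \eqref{eq:linearize}. Taking expectations at each time and
integrating gives
\[
    \E\hn{\widehat s-s^\star-\xi}^2
    \le C\bigl(\delta^2\cV/n+n^{-2}+n^{-8}(\cV+1)\bigr)=o(D/n).
\]
Now \eqref{eq:half-finite} follows from \eqref{eq:half}, \eqref{eq:moments}, and
$\hn{\widehat s-s}^2=\cB+\hn{\widehat s-s^\star}^2$. Finally,
$\norm{\widehat s_t}_\infty^2\le KDn^2|\widehat b_t|^2$, which is almost surely
integrable in $t$ by \eqref{eq:energy}. Hence Lemma~\ref{lem:girsanov} applies.
\end{proof}

\section{Proofs for compact manifolds}\label{app:B}

Constants in this appendix may depend on $\cM$, $U$, and the parameters of the
class, but not on $n$ or $p$.

\subsection{A quantitative one-half law}\label{app:facts}

We use Weyl's law and standard elliptic, parabolic, and diffusion estimates on
compact manifolds \cite{Tay11,Hsu02}. For $j\ge0$, $\mu\ge1$, and $0<\tau\le1$,
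\begin{gather}
    \#\{k:\lambda_k\le\mu\}\sim c_{\cM}\mu^{d/2}\quad(\mu\to\infty),\qquad
    \sup_x\E_x\sup_{t\le\tau}\dist(x,X_t)^2\le C\tau,\label{eq:weyl}\\
    \sup_x\sum_{\lambda_k\le\mu}|\nabla^j\phi_k(x)|^2\le C_j\mu^{j+d/2},\qquad
    \norm{\nabla^j\phi_k}\le C_j(1+\lambda_k)^{j/2},\label{eq:local}\\
    \norm{P_\tau h}_{C^j}\le C_j\tau^{-j/2}\norm h_\infty,\qquad
    \sup_{t\ge0}\norm{P_th}_{C^j}\le C_j\norm h_{C^j}.\label{eq:parabolic}
\end{gather}
Take $u_k=\phi_k/\sqrt{\lambda_k}$. Summing \eqref{eq:local} with $j=1$ over
dyadic ranges of eigenvalues shows that
$\sum_{k\le D}|\nabla u_k|^2\le C\lambda_D^{d/2}\le KD$. So $\cU_D$ has bounded
leverage.

For $p\in\mathcal C$ we may take $\omega(r)=M\min(r^\alpha,1)$, and then
$\Omega(\tau)\le C\tau^{\alpha/2}$. Apply Lemmas~\ref{lem:linear}
and~\ref{lem:product} with
\[
    \tau=D^{-1/(2d)},\qquad \ell=D^{1/(8d)},\qquad k=\lceil\sqrt D\rceil,\qquad
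    Q=\sup\Theta_k\le C\sqrt D .
\]
Weyl's law gives $\sum_ie^{-2\lambda_i\tau}\le CD^{1/4}$,
$\sum_{i=1}^D\lambda_i^{-1}\le CD^{1-1/(2d)}$, and
$\lambda_k\tau\ge cD^{1/(2d)}$. With $a=\alpha/(8d)$, \eqref{eq:moments} becomes
\begin{equation}\label{eq:quant}
    n\E\hn{\xi^{\fb}}^2=\frac D2+O(D^{1-a}),\qquad
    n\E\hn{\xi^{\fa}}^2=O(D^{1-a}).
\end{equation}

\subsection{The oracle inequality}

Let $\cF_j\subset\cH$ consist of the fields with $F_t\in\nabla\cU_{D_j}$ for
almost every $t$. Below, $\eta$ denotes a quantity of the form $CD_1^{-c}$, with
constants that may change from line to line. It absorbs any power of $\log n$.

\begin{lemma}[Structure of the increments]\label{lem:blocks}
For large $n$ and every $p\in\mathcal C$, the following hold with probability at
least $1-n^{-10}$.
\begin{enumerate}
\item[(a)] $\norm F_n^2=(1+O(\eta))\hn F^2$ for all $F\in\cF_J$.
\item[(b)] $\hn{\widehat s^{(1)}-s^{\star(1)}}^2\le D_1/n$.
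\item[(c)] For $2\le j\le J$, we have $y_j=\theta_j+\zeta_j+e_j$, where
$\zeta_j\in\cF_j\ominus\cF_{j-1}$ is orthogonal to $\theta_j$,
$\hn{\zeta_j}=\sigma_j$, and $\hn{e_j}\le\eta\sigma_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply \eqref{eq:bernstein} to $\cU_{D_J}$ with $\delta=D_1^{-1/4}$. The failure
probability at each time is at most $2n\exp(-c\sqrt{D_1})$. The entries of
$\partial_t\fa_t$ are $P_t\LL(\nabla u_k\cdot\nabla u_l)$, which are at most
$n^C$ in absolute value by \eqref{eq:local}. A union bound over a time grid of
polynomial size therefore gives
\begin{equation}\label{eq:uniform}
    \sup_{t\le T}\norm{\widehat A_t-A_t}_{\mathrm{op}}\le\eta
\end{equation}
outside an event of superpolynomially small probability. This proves (a), and
\eqref{eq:uniform} passes to the submatrices for the smaller families.

We next use Talagrand's inequality \cite{KR05} in the following form. Let
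$\bar Z$ be the mean of $n$ independent copies of a centered vector $Z$ in a
separable Hilbert space. Suppose that $\norm Z\le b$ and that
$\E\langle Z,F\rangle^2\le v$ for all unit vectors $F$, and put
$\varsigma^2=\E\norm{\bar Z}^2$. For $x\ge1$, with probability at least
$1-2e^{-x}$,
\begin{equation}\label{eq:talagrand}
    \bigl|\norm{\bar Z}-\varsigma\bigr|
    \le C\bigl(\sqrt{x(v+b\varsigma)/n}+xb/n\bigr).
\end{equation}
The usual statement is centered at $\E\norm{\bar Z}$. Integrating its tail bounds
the variance of $\norm{\bar Z}$, which allows centering at $\varsigma$.

Write $\xi_j^{\fb}$ and $\xi_j^{\fa}$ for the linear terms of $\cU_{D_j}$. Both
are such means in $\cH$, with $b\le CD_j$. Indeed,
$\int_0^\infty|\fb_t(x)|^2\dd t=\frac12\sum_{k=1}^{D_j}\phi_k(x)^2\le CD_j$, and
$\int_0^\infty|\fa_t(x)c_t^\star|^2\dd t\le CD_j^2$ by \eqref{eq:cstar}. For
$\xi_j^{\fa}$, \eqref{eq:quant} gives $v\le CD_j^{1-a}$. For $\xi_j^{\fb}$, let
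$F_t=\nabla f_{c_t}$ define an element of $\cF_j$. Then
$\langle\xi_j^{\fb},F\rangle_{\cH}$ is the centered sample mean of
\begin{equation}\label{eq:test}
    \int_0^Tc_t^\top\fb_t\dd t
    =\sum_k\phi_k\int_0^T\sqrt{\lambda_k}\,e^{-\lambda_kt}c_{t,k}\dd t .
\end{equation}
By Cauchy--Schwarz, the squared $L^2(\nu)$ norm of \eqref{eq:test} is at most
$\frac12\int_0^T|c_t|^2\dd t$. Hence $v\le M/(2m)$ for $\xi_j^{\fb}$. These bounds
on $b$ and $v$ also hold after any fixed orthogonal projection. Since
$\varsigma\le C\sqrt{D_j/n}$ and $D_1\le D_j\le n/D_1$, the right side of
\eqref{eq:talagrand} with $x=\log^2n$ is at most $\eta\sqrt{D_j/n}$ in every
case. For $j\ge2$ this is at most $\eta\sigma_j$, because
$\sigma_j^2\ge\varepsilon D_j/(4n)$.

For $F\in\cF_{j-1}$, the function \eqref{eq:test} is the same at levels $j-1$ and
$j$. So $\xi_{j-1}^{\fb}$ is the projection of $\xi_j^{\fb}$ onto $\cF_{j-1}$.
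Thus $\zeta_j'=\xi_j^{\fb}-\xi_{j-1}^{\fb}$ lies in $\cF_j\ominus\cF_{j-1}$, as
does $\theta_j$, and \eqref{eq:quant} gives
$\E\hn{\zeta_j'}^2=(1+O(\eta))\sigma_j^2$.

Apply \eqref{eq:talagrand} to $\xi_j^{\fb}$, $\xi_j^{\fa}$, $\zeta_j'$, and the
component of $\zeta_j'$ along $\theta_j$, for every $j$. Together with
\eqref{eq:linearize} and \eqref{eq:uniform}, this gives
\[
    \hn{\xi_j^{\fb}}^2=(1+O(\eta))\frac{D_j}{2n},\qquad
    \hn{\widehat s^{(j)}-s^{\star(j)}-\xi_j^{\fb}}\le\eta\sqrt{\frac{D_j}n},
    \qquad \hn{\zeta_j'}=(1+O(\eta))\sigma_j,
\]
and the component of $\zeta_j'$ along $\theta_j$ has norm at most $\eta\sigma_j$.
Statement (b) follows. For (c), remove that component from $\zeta_j'$ and rescale
the remainder to have norm $\sigma_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Put $t_j=\hn{\theta_j}^2$, $w_j^\circ=t_j/(t_j+\sigma_j^2)$, and
$R_j=w_j^\circ\sigma_j^2$. For every real $w$,
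\begin{equation}\label{eq:square}
    (1-w)^2t_j+w^2\sigma_j^2=R_j+(w-w_j^\circ)^2(t_j+\sigma_j^2).
\end{equation}
So the minimum in the proposition is $\sum_jR_j$. On the event of
Lemma~\ref{lem:blocks}, $\norm{y_j}_n^2=(1+O(\eta))(t_j+\sigma_j^2)$, and
\[
    \widetilde s-s=(\widehat s^{(1)}-s^{\star(1)})+\sum_{j=2}^Jz_j
      +(s^{\star(J)}-s)+\sum_{j=2}^J\widehat w_je_j,
    \qquad z_j=\widehat w_j(\theta_j+\zeta_j)-\theta_j .
\]
Apart from the last sum, all terms are mutually orthogonal.

If $t_j\le\varepsilon\sigma_j^2/2$, then $\widehat w_j=0$ and
$\hn{z_j}^2=t_j\le(1+\varepsilon)R_j$. Otherwise
$R_j\ge\varepsilon\sigma_j^2/3$ and
$|\widehat w_j-w_j^\circ|\le2\varepsilon\sigma_j^2/(t_j+\sigma_j^2)$. Then
\eqref{eq:square} gives
\[
    \hn{z_j}^2\le R_j+4\varepsilon^2\sigma_j^2\le(1+12\varepsilon)R_j .
\]
In both cases $\hn{\widehat w_je_j}^2\le3\eta^2R_j/\varepsilon$. The squared norm
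of the last sum is therefore at most
$3J\eta^2\varepsilon^{-1}\sum_jR_j=o(1)\sum_jR_j$. This proves the bound on the
event. On every dataset,
$\hn{\widehat s^{(j)}}^2\le Mn^2\int_0^T|\widehat b_t|^2\dd t\le Cn^3$. So the
complement contributes $O(J^2n^{-7})$, which is $o(D_1/n)$.
\end{proof}

\subsection{The approximation bound}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Let $g=\sqrt p$. Choose $\delta\in(0,1)$ with $(1-\delta)(\alpha+\beta)>\beta$,
and set $\tau=\mu^{-(1-\delta)}$. Then $\tau^{\alpha+\beta}=o(\mu^{-\beta})$. For
a positive integer $r\ge\beta/2$, write
\[
    g_\sharp=(I-P_\tau)^rg,\qquad g_\flat=g-g_\sharp,\qquad
    g_\sharp=g_{\mathrm{mid}}+g_{\mathrm{hi}},
\]
where $g_{\mathrm{hi}}$ collects the eigenvalues above $\gamma\mu$. The Sobolev
and H\"older bounds, with \eqref{eq:weyl}, give
\begin{equation}\label{eq:split}
    \norm{g_\sharp}\le L\tau^{\beta/2},\qquad
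    \norm{g_\sharp}_\infty\le C\tau^{\alpha/2},\qquad
    \norm{g_{\mathrm{hi}}}^2\le\sum_{\lambda_k>\gamma\mu}\langle g,\phi_k\rangle^2 .
\end{equation}
Let $p_t^\flat=P_t(g_\flat^2)$, so that $p_t^\flat/p_t=1+O(\tau^{\alpha/2})$
uniformly. Our candidate potential is
\[
    f_t=\log p_t^\flat+\frac{P_t(2g_\flat g_{\mathrm{mid}})}{p_t^\flat}.
\]

\emph{Step 1: $\nabla f$ is close to the score.}
For $h\in L^2(\nu)$, let $\mathcal Sh$ be the field $\nabla(P_th/p_t^\flat)$.
Integration by parts gives the classical $\chi^2$ dissipation identity (see
\cite{GMRR26} for a recent use),
\[
    \frac{\mathrm d}{\mathrm dt}\int\frac{(P_th)^2}{p_t^\flat}\dd\nu
    =-2\int\Bigl|\nabla\frac{P_th}{p_t^\flat}\Bigr|^2p_t^\flat\dd\nu .
\]
Hence $\hn{\mathcal Sh}^2\le(\frac12+o(1))\norm{h/g_\flat}^2$. With
$h_0=p-g_\flat^2=2g_\flat g_\sharp+g_\sharp^2$, the chain rule gives
$s_t=\nabla\log p_t^\flat+(p_t^\flat/p_t)(\mathcal Sh_0)_t$. Therefore
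\[
    s_t-\nabla f_t=\mathcal S(2g_\flat g_{\mathrm{hi}})_t+\mathcal S(g_\sharp^2)_t
      +\Bigl(\frac{p_t^\flat}{p_t}-1\Bigr)(\mathcal Sh_0)_t .
\]
By \eqref{eq:split}, the last two fields have norm $O(\tau^{(\alpha+\beta)/2})$
in $\cH$. Consequently,
\begin{equation}\label{eq:step1}
    \hn{s-\nabla f}\le\sqrt2\,\norm{g_{\mathrm{hi}}}+o(\mu^{-\beta/2}).
\end{equation}

\emph{Step 2: $f_t$ almost belongs to the family.}
Call a function $z$ \emph{slow} if $\norm z_{C^j}\le C_j\tau^{-j/2}$ for every
$j\ge0$, with constants independent of $\mu$, $t$, and $p$. The function
$g_\flat$ is a fixed combination of $P_\tau g,\dots,P_{r\tau}g$. So
\eqref{eq:parabolic} and the chain rule show that $g_\flat$, $1/p_t^\flat$, and
$\log p_t^\flat$ are slow.

Let $z$ be slow and fix $0<\gamma_1<\gamma_2\le1$. By induction, the $j$-fold
commutator of $\LL$ with multiplication by $z$ is a differential operator of
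order at most $j$, whose coefficients of order $i$ are linear in the derivatives
of $z$ of order at most $2j-i$. By \eqref{eq:local} and $1/\tau\le\mu$, it maps
$\phi_l$ with $\lambda_l\le\mu$ to a function of norm at most
$C_j(\mu/\tau)^{j/2}$. Its matrix entries have absolute value
$|\lambda_k-\lambda_l|^j|\langle z\phi_l,\phi_k\rangle|$. Thus, for
$\lambda_l\le\gamma_1\mu$ and $\lambda_k\ge\gamma_2\mu$,
\[
    |\langle z\phi_l,\phi_k\rangle|
    \le C_j\bigl(\mu^{1-\delta/2}/\lambda_k\bigr)^j\le C_j\lambda_k^{-\delta j/2}.
\]
Summing with Weyl's law, we obtain the following. If $\norm h\le C$ and $h$ has
spectrum in $[0,\gamma_1\mu]$, then the part of $zh$ with spectrum in
$[\gamma_2\mu,\infty)$ is $O(\mu^{-A})$ in $H^1(\nu)$ for every $A$.

Fix $\gamma'\in(\gamma,1)$. Apply this statement to
$g_\flat\cdot g_{\mathrm{mid}}$ with thresholds $(\gamma,\gamma')$. The semigroup
preserves spectra, so we may then apply it to multiplication by $1/p_t^\flat$
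with thresholds $(\gamma',1)$. This multiplication enlarges the first remainder
by at most $C\tau^{-1/2}$. Apply it also to $(\log p_t^\flat)\cdot1$. It follows
that the part of $f_t$ with spectrum in $[\mu,\infty)$ is $O(\mu^{-A})$ in
$H^1(\nu)$ for every $A$, uniformly in $t$. Since $T\le\mu$, deleting this part
changes the left side of \eqref{eq:step1} by $o(\mu^{-\beta/2})$. The remaining
gradient belongs to the family, and \eqref{eq:split} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pinsker}}

Define $\Lambda$ and $N=c_{\cM}\Lambda^{d/2}$ by the first equation below. The
second then follows by substitution:
\begin{equation}\label{eq:Lambda}
    2L^2\Lambda^{-\beta}=\frac N{2n}\cdot\frac{\beta d}{(\beta+d)(2\beta+d)},
    \qquad r_n=\frac N{2n}\cdot\frac\beta{\beta+d}.
\end{equation}
Since $N\asymp n^{d/(2\beta+d)}$, we have $D_1=o(N)$ and $N=o(D_J)$.

\paragraph{Upper bound.}
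Fix $\kappa,\gamma\in(0,1)$. Let $\chi(\mu)=0$ for $\mu<\kappa\Lambda$ and
$\chi(\mu)=\min\{1,(\mu/\Lambda)^\beta\}$ otherwise. Then $\mathrm d\chi$ is a
probability measure on $[\kappa\Lambda,\Lambda]$. In
Proposition~\ref{prop:oracle}, take $w_j=1-\chi(\lambda_{D_{j-1}})^{1/2}$. For
$\mu\le\Lambda$, telescoping gives
\[
    \cB_J+\sum_{j:\,\lambda_{D_{j-1}}\ge\mu}\hn{\theta_j}^2\le\cB(\mu).
\]
Integrate against $\mathrm d\chi$ and apply Proposition~\ref{prop:bias}:
\[
    \cB_J+\sum_j(1-w_j)^2\hn{\theta_j}^2
    \le2\sum_k\chi(\lambda_k/\gamma)\langle\sqrt p,\phi_k\rangle^2+o(\Lambda^{-\beta})
    \le2L^2(\gamma\Lambda)^{-\beta}+o(r_n).
\]
By Weyl's law and $D_j/D_{j-1}\to1$, the variance term is a Riemann sum:
\[
    \sum_jw_j^2\sigma_j^2\le\frac N{2n}
      \Bigl(\kappa^{d/2}+\int_0^1(1-x^{\beta/d})^2\dd x+o(1)\Bigr).
\]
The integral equals $2\beta^2/((\beta+d)(2\beta+d))$. Add the two bounds, use
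\eqref{eq:Lambda}, and let $n\to\infty$, then $\kappa\to0$ and $\gamma\to1$. This
gives $\sup_p\E\hn{\widetilde s-s}^2\le(1+o(1))r_n$. Lemma~\ref{lem:girsanov}
gives the same bound for the KL risk, because $e^{-2\lambda_1T}=o(1/n)$.

\paragraph{Lower bound for densities.}
Fix $\kappa\in(0,1/2)$ and let
$I=\{k:\kappa\Lambda\le\lambda_k\le(1-\kappa)\Lambda\}$. Let $(Z_k)_{k\in I}$ be
independent with a common smooth, symmetric, compactly supported density of
variance one and Fisher information at most $1+\kappa$. A smoothly truncated and
rescaled Gaussian has these properties. Define a prior by
\[
    \vartheta_k=\tau_kZ_k,\qquad
    \tau_k^2=\frac{1-\kappa}{4n}\bigl((\Lambda/\lambda_k)^{\beta/2}-1\bigr),
    \qquad h=\sum_{k\in I}\vartheta_k\phi_k .
\]
We always have $|\vartheta|^2\le CN/n=o(1)$. Put
$g_\vartheta=\sqrt{1-|\vartheta|^2}+h$, so that $p_\vartheta=g_\vartheta^2$ is a
density.

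We first check that the prior concentrates on $\mathcal P_\beta(L)$. By Weyl's
law and \eqref{eq:Lambda},
\[
    \sum_{k\in I}\lambda_k^\beta\tau_k^2
    \le(1-\kappa+o(1))\frac{\Lambda^\beta N}{4n}
      \int_0^1(x^{\beta/d}-x^{2\beta/d})\dd x=(1-\kappa+o(1))L^2 .
\]
Each term $\lambda_k^\beta\vartheta_k^2$ is $O(1/N)$. Chebyshev's inequality thus
gives $\sum_k\lambda_k^\beta\vartheta_k^2\le L^2$ with probability tending to
one. By \eqref{eq:local} and Hoeffding's inequality, $h(x)$ and the coordinates
of $\Lambda^{-1/2}\nabla h(x)$ are sub-Gaussian with variance parameter
$CN/n\le C\Lambda^{-\beta}$. Also $\norm h_{C^2}\le n^C$ always. A union bound
over a net of polynomial size shows that, with probability tending to one,
\[
    \norm h_\infty+\Lambda^{-1/2}\norm{\nabla h}_\infty\le\Lambda^{-\beta/2}\log n .
\]
This implies $\norm h_{C^\alpha}\le C\Lambda^{(\alpha-\beta)/2}\log n=o(1)$. Let
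$\mathcal G$ be the intersection of these two events. On $\mathcal G$, for large
$n$, we have $g_\vartheta>0$, $p_\vartheta\in\mathcal P_\beta(L)$, and
$\norm{p_\vartheta-1}_\infty=o(1)$.

The minimax risk is at least the Bayes risk of the prior conditioned on
$\mathcal G$. Under KL loss, the Bayes estimator is the posterior mean density
$\bar p$, which satisfies $\norm{\bar p-1}_\infty=o(1)$ on every dataset. Let
$\widehat\vartheta_k$ be $\langle\sqrt{\bar p},\phi_k\rangle$, truncated to the
range of $\vartheta_k$. Since $x\log x-x+1\sim2(\sqrt x-1)^2$ as $x\to1$, on
$\mathcal G$ we have
\[
    \KL(p_\vartheta\|\bar p)=(2+o(1))\norm{g_\vartheta-\sqrt{\bar p}}^2
    \ge(2+o(1))|\vartheta-\widehat\vartheta|^2 .
\]
Moreover, $|\vartheta-\widehat\vartheta|^2\le Cr_n$ always. The minimax risk is
therefore at least $2\E|\vartheta-\widehat\vartheta|^2-o(r_n)$, where the
expectation now uses the unconditioned prior.

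The van Trees inequality \cite{GL95} bounds the quadratic Bayes risk from below
by the reciprocal of the average Fisher information of the sample plus that of
the prior. The information about $\vartheta_k$ in one observation is at most
$4\norm{\partial_{\vartheta_k}g_\vartheta}^2=4+o(1)$. Conditioning on the other
coordinates, we get
\[
    \E(\vartheta_k-\widehat\vartheta_k)^2
    \ge\frac1{(4+o(1))n+(1+\kappa)\tau_k^{-2}}
    \ge\frac{1-\kappa}{1+\kappa}\cdot\frac{1-(\lambda_k/\Lambda)^{\beta/2}}{4n}
\]
for large $n$. Sum over $k\in I$, use Weyl's law, and let $n\to\infty$ and then
$\kappa\to0$. The minimax risk is at least
\[
    (1+o(1))\frac N{2n}\int_0^1(1-x^{\beta/d})\dd x=(1+o(1))r_n .
\]

\paragraph{Lower bound for scores.}
For $p\in\mathcal C$ and $t\le1$, we have $p_t=p_{2t}+P_t(p-p_t)$ and
$\norm{p-p_t}_\infty\le Ct^{\alpha/2}$. So \eqref{eq:parabolic} gives
$\norm{\nabla p_t}_\infty\le\norm{\nabla p_{2t}}_\infty+Ct^{(\alpha-1)/2}$.
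Iterating, $\norm{s_t}_\infty\le C(1+t^{(\alpha-1)/2})$ for all $t>0$. Projecting
any score estimator pointwise onto the ball of this radius does not increase its
loss, and Lemma~\ref{lem:girsanov} applies to the result. The lower bound for
densities therefore implies the same bound for scores. \qed

\section{Proofs for Euclidean space}\label{app:C}

Multiplication by $e^{-U/2}$ carries $-\LL$ to the operator $-\Delta+W$ on
$L^2(\R^d)$, where $W=\frac14|\nabla U|^2-\frac12\Delta U$. By
\eqref{eq:potential},
\[
    U\ge c|x|^q-C,\qquad W\ge c\langle x\rangle^{2q-2}-C,\qquad
    |\nabla W|\le C\langle x\rangle^{2q-3}.
\]
Hence the spectrum is discrete, and the transformed eigenfunctions and their
derivatives decay exponentially. For large $\lambda$, at most $CR_\lambda^d$ unit
lattice cubes meet $\{W\le\lambda\}$, and each carries at most $C\lambda^{d/2}$
Neumann eigenvalues up to $\lambda$. Neumann bracketing gives
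\begin{equation}\label{eq:count}
    \#\{k:\lambda_k\le\lambda\}\le CR_\lambda^{qd}.
\end{equation}
Test functions supported in the unit ball give $\lambda_k\le Ck^{2/d}$. So
alternative (i) of Theorem~\ref{thm:unstable} places $\log p$ in the domain of
every power of $\LL$, and $p$ is smooth by elliptic regularity.

\subsection{Escape of energy}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
We use a Morawetz multiplier. Normalize $\norm\phi=1$, so that
$\norm{\nabla\phi}^2=\lambda$. Put $\varphi=\phi e^{-U/2}$, $r=\kappa R_\lambda$,
and $\Phi(x)=(r^2+|x|^2)^{1/2}$. Multiply $(-\Delta+W-\lambda)\varphi=0$ by
$2\nabla\Phi\cdot\nabla\varphi+\varphi\Delta\Phi$ and integrate by parts:
\[
    2\int\nabla^2\Phi(\nabla\varphi,\nabla\varphi)\dd x
    =\int\bigl(\tfrac12\Delta^2\Phi+\nabla\Phi\cdot\nabla W\bigr)\varphi^2\dd x .
\]
The function $\Phi$ is convex, and $\nabla^2\Phi\succeq(3r)^{-1}I$ for $|x|\le r$.
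Also $|\Delta^2\Phi|\le Cr^{-3}$ and $|\nabla\Phi|\le\min(1,|x|/r)$. Thus
\[
    \int_{|x|\le r}|\nabla\varphi|^2\dd x\le Cr^{-2}
      +C\int\min(r,|x|)\langle x\rangle^{2q-3}\varphi^2\dd x .
\]
For large $\lambda$, the region $|x|\le\sqrt\kappa R_\lambda$ contributes at most
$C\kappa^{q-1}\lambda$ to the last integral. Its complement contributes at most
$\sqrt\kappa\int\langle x\rangle^{2q-2}\varphi^2\dd x\le C\sqrt\kappa\,\lambda$,
because $\int W\varphi^2\dd x\le\lambda$. Finally,
$|\nabla\phi|^2e^{-U}\le2|\nabla\varphi|^2+\frac12|\nabla U|^2\varphi^2$, and
$|\nabla U|^2\le C\kappa^{2q-2}\lambda$ for $|x|\le r$. The constants do not
depend on $\kappa$, so a sufficiently small $\kappa$ proves the lemma.
\end{proof}

\subsection{Variance and approximation increments}

For an eigenvalue $\lambda$, the subscripts ${<}\lambda$ and ${\le}\lambda$ refer
to the families spanned by the nonconstant eigenfunctions in those ranges. Let
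$\Delta_\lambda(t)=B_{<\lambda}(t)-B_{\le\lambda}(t)$.

\begin{lemma}[Amplification]\label{lem:amplify}
For all large eigenvalues $\lambda$ and all $0<\tau\le\frac12\lambda^{-1/2}$,
\[
    \int_\tau^{2\tau}\Delta_\lambda(t)\dd t
    \le Ce^{-cR_\lambda^q}\bigl(1+\sqrt{\cV_{<\lambda}+\cV_{\le\lambda}}\bigr).
\]
\end{lemma}

\begin{proof}
Take $\kappa$ from Lemma~\ref{lem:escape} with $\delta=m/(4M)$. Put
$r=\kappa R_\lambda$, $E=\{|x|>r\}$, and $E'=\{|x|>r/2\}$. Fix
$0<t\le\lambda^{-1/2}$.

The field $F=s_{t,\le\lambda}^\star-s_{t,<\lambda}^\star$ has squared
$L^2(\rho_t)$ norm $\Delta_\lambda(t)$, which we may assume to be positive. Write
$F=\nabla\phi+\nabla u$, where $\phi$ is an eigenfunction with eigenvalue
$\lambda$ and $u\in\cU_{<\lambda}$. Since $F$ is orthogonal to
$\nabla\cU_{<\lambda}$ in $L^2(\rho_t)$, we have
$\Delta_\lambda(t)\le M\norm{\nabla\phi}^2$. Since $\nabla\phi$ is orthogonal to
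$\nabla u$ in $L^2(\nu)$, Lemma~\ref{lem:escape} gives
\[
    \norm{\nabla\phi}^2=\langle F,\nabla\phi\rangle
    \le\bigl(\norm{F1_E}+\sqrt\delta\,\norm F\bigr)\norm{\nabla\phi}.
\]
As $\norm F^2\le\Delta_\lambda(t)/m$, it follows that
$\norm{F1_E}^2\ge\Delta_\lambda(t)/(4M)$. So one of the two population fits,
which we call $\nabla f$, satisfies
\begin{equation}\label{eq:tailmass}
    \int_E|\nabla f|^2\dd\nu\ge\frac{\Delta_\lambda(t)}{16M}.
\end{equation}

A path that starts in $E$ and lies outside $E'$ at time $t$ must cross the
annulus $r/2\le|x|\le r$. There the drift is at most $C\sqrt\lambda$, so it moves
the path by at most $C$. The Brownian part must then oscillate by at least
$r/2-C$ within unit time, which has probability below $1/2$ for large $\lambda$.
Thus $P_t1_{E'}\ge\frac121_E$. By reversibility and Cauchy--Schwarz,
\begin{equation}\label{eq:positivity}
    \frac12\int_E|\nabla f|^2\dd\nu\le\int_{E'}P_t|\nabla f|^2\dd\nu
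    \le\nu(E')^{1/2}\,\bigl\lVert P_t|\nabla f|^2\bigr\rVert
    \le e^{-cR_\lambda^q}\bigl\lVert P_t|\nabla f|^2\bigr\rVert .
\end{equation}

For the family to which $f$ belongs,
$(c_t^\star)^\top\psi_t=-\LL P_tf-P_t|\nabla f|^2$. By Cauchy--Schwarz, the second
moment of this function under $\rho_0$ is at most
$V(t)\norm{\nabla f}_{L^2(\rho_t)}^2$. The spectral theorem and \eqref{eq:cstar}
give $\norm{\nabla f}\le Ct^{-1/2}$ and $\norm{\LL P_tf}\le C/t$. Therefore
\[
    \bigl\lVert P_t|\nabla f|^2\bigr\rVert
    \le C\Bigl(\frac1t+\sqrt{\frac{V_{<\lambda}(t)+V_{\le\lambda}(t)}t}\Bigr).
\]
Combine this with \eqref{eq:tailmass} and \eqref{eq:positivity}, integrate over
$[\tau,2\tau]$, and apply Cauchy--Schwarz in time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Let $\alpha\in(0,1]$ be a H\"older exponent of $p$. We need two estimates for
$0<t\le1$:
\begin{equation}\label{eq:two}
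    \norm{\log p_t-\log p}\le Ct^{\alpha/2},\qquad
    \norm{\LL^2\log p_t}\le Ct^{-2}.
\end{equation}
The first follows from $p\ge m$ and $\E_\nu|X_t-X_0|^2\le Ct$. For the second,
apply interior parabolic estimates to the bounded solution $p_t$ on a cylinder of
radius $\min(\sqrt t/2,\langle x\rangle^{1-q})$. After rescaling, the drift and
its derivatives are bounded there. This gives
$|\nabla^jp_t(x)|\le C_jt^{-j/2}\langle x\rangle^{j(q-1)}$, and $\nu$ has all
moments. Since $\LL$ is essentially self-adjoint on $C_c^\infty$, these bounds
also place $\log p_t$ in the domain of $\LL^2$.

Suppose that (i) fails. Then $e_k=|\langle\log p,\phi_k\rangle|$ satisfies
$\log(1/e_k)=o(k^{1/d})$ along a sequence $k\to\infty$. For a large $k$ in this
sequence, set $\tau=(e_k/k)^{2/\alpha}$ and $\mu=(2\tau)^{-2}$, and let
$t\in[\tau,2\tau]$. The first bound in \eqref{eq:two} gives
$|\langle\log p_t,\phi_k\rangle|\ge e_k/2$, and hence
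\[
    B_{<\lambda_k}(t)\ge m\lambda_ke_k^2/4\ge\tau .
\]
The second gives
\[
    B_{\le\mu}(t)\le M\mu^{-3}\norm{\LL^2\log p_t}^2\le C\tau^2\le\tau/2 .
\]
So the increments $\Delta_\lambda(t)$ over the distinct eigenvalues
$\lambda\in[\lambda_k,\mu]$ sum to at least $\tau/2$. By \eqref{eq:count}, there
are at most $\tau^{-C}$ of them. One of them therefore satisfies
$\int_\tau^{2\tau}\Delta_\lambda(t)\dd t\ge\tau^{C'}$.

Since $\lambda\le\mu$, Lemma~\ref{lem:amplify} applies. Since
$\lambda\ge\lambda_k$, \eqref{eq:count} gives
$\log(1/\tau)=o(k^{1/d})=o(R_\lambda^q)$. We conclude that
\[
    \max(\cV_{<\lambda},\cV_{\le\lambda})\ge\exp(cR_\lambda^q).
\]
Both families consist of complete eigenspaces. Their dimensions tend to infinity
with $k$ and are at most $CR_\lambda^{qd}$ by \eqref{eq:count}. This proves (ii).
\end{proof}

\end{document}
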